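# A Harmonic Threshold for Rényi Regularised Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Applying Rényi variational inference to reinforcement learning (RL) gives a family of algorithms, $\alpha$-SAC, which contains Soft Actor-Critic at $\alpha=1$. We determine exactly which members of this family are efficient. Consider tabular softmax policies with $A\ge3$ actions, and let $h=1+\frac12+\dots+\frac1{A-1}$. If $\alpha\le1/h$, then $\alpha$-SAC converges to the entropy-regularised optimum of every finite MDP at rate $\tilde O(1/T)$. With an exact critic, the bound depends on neither the rewards nor the inverse temperature $\beta$. If $\alpha>1/h$, there are deterministic MDPs of size polynomial in $\beta$ on which it needs $e^{\Omega(\beta)}$ iterations to reach constant accuracy. The order of the divergence therefore separates near-linear from exponential running time, at a single explicit point.

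## 1 Introduction

A policy trained by gradient ascent suppresses the actions that currently look poor. Some of them look poor only because the agent has not yet learnt what to do afterwards, and these must later be recovered. With a softmax policy, recovery is slow, since an unlikely action receives a small gradient. The resulting delays can compound from state to state until learning takes exponential time (Li et al., 2023).

The paper *Rényi Regularised Reinforcement Learning* (Anonymous; henceforth RRRL) generalises the inference view of RL (Levine, 2018) using Rényi variational inference (Li & Turner, 2016). Its aim is to show that changing the inference procedure can produce better algorithms. It derives $\alpha$-SAC and tests the orders $0.95$ and $1.05$. It gives no convergence guarantee for this algorithm, restricts it to deterministic environments, and leaves the choice of $\alpha$ open.

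We show that changing the divergence can give an exponential speed-up without changing the optimal policy, and we identify all the orders for which it does. Fig. 1 summarises the mechanism. Sec. 2 describes the algorithm and earlier work, Sec. 3 states the two halves of the threshold, and Sec. 4 draws algorithmic consequences. All proofs are in App. A.

| | $\alpha\le1/h$ | $\alpha>1/h$ |
|---|---|---|
| Smallest probability reachable in $t$ steps | $t^{-h}$ | $t^{-h}$ |
| Steps needed to recover that action | $t^{\alpha h}\le t$ | $t^{\alpha h}\gg t$ |
| Worst-case iteration count | $\tilde O(1/\varepsilon)$ | $e^{\Omega(\beta)}$ |

Figure 1: **Why the threshold is a harmonic number** (for $\alpha<1$, ignoring constants). The exponent $h$ comes from the softmax parameterisation and the exponent $\alpha$ from the divergence. Delays compound when recovering an action takes longer than suppressing it did.

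## CONTRIBUTIONS

- A last-iterate $\tilde O(1/T)$ guarantee for every $\alpha\le1/h$, including the critical order. It holds in stochastic environments and needs only one critic backup per actor step.
- An exponential lower bound for every $\alpha>1/h$, from uniform initialisation and with an exact critic.
- A rule for choosing $\alpha$ that makes the iteration count polynomial in all parameters, including the number of actions.

## 2 PRELIMINARIES AND RELATED WORK

### 2.1 THE ENTROPY-REGULARISED SETTING

We consider a finite MDP with actions $1,\dots,A$, transition kernel $P$, rewards $r\in[0,1]$ and discount $\gamma\in(0,1)$. Throughout, $A\ge3$ and $h=\sum_{j=1}^{A-1}1/j\ge3/2$. As in the $\alpha$-SAC experiments of RRRL, the base policy is the unnormalised uniform one.

All values are multiplied by the inverse temperature $\beta$. With $\operatorname{lse}(q)=\log\sum_ae^{q_a}$, the entropy-regularised optimum is given by

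$$q^*=\beta r+\gamma Pv^*,\qquad v^*(s)=\operatorname{lse}(q^*(s,\cdot)),\qquad\pi^*(a|s)=e^{q^*(s,a)-v^*(s)}.$$

### 2.2 THE $\alpha$-SAC ALGORITHM

Let $\alpha>0$ and $\theta=1-\alpha$. Expressions at $\alpha=1$ are defined by continuity. The Rényi divergence $D_\alpha(\pi\|\rho)=-\theta^{-1}\log\sum_a\pi_a^\alpha\rho_a^\theta$ is non-negative and non-decreasing in $\alpha$ (van Erven & Harremoës, 2014).

At a state with logits $z$, policy $\pi=\operatorname{softmax}(z)$ and action-values $q$, the $\alpha$-soft value is

$$F(z,q)=\frac1\theta\log\sum_a\pi_a^\alpha e^{\theta q_a}=\operatorname{lse}(q)-D_\alpha(\pi\|\operatorname{softmax}(q)).\tag{1}$$

It is increasing in $q$, and adding a constant to $q$ adds that constant to $F$.

**Actor.** Define

$$x_a=q_a-\log\pi_a-F(z,q),\qquad\phi(x)=\frac{e^{\theta x}-1}\theta,\qquad\nu_a=\pi_ae^{\theta x_a}.$$

Then $\nu$ is a probability vector and $\partial F/\partial z_a=\alpha\pi_a\phi(x_a)$. The actor ascends the average of $F/\beta$ over a replay distribution $\mu$ (RRRL, Eq. 31). With tabular logits, the update at each state is

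$$z_0=0,\qquad z_{t+1}=z_t+g_t,\qquad g_t(a)=\eta_t\,\pi_t(a)\,\phi(x_t(a)).\tag{2}$$

For $\alpha\ne1$ this reads $g_t=\frac{\eta_t}\theta(\nu_t-\pi_t)$. The step $\eta_t(s)$ is the learning rate times $\alpha\mu(s)/\beta$. We take $\eta_t(s)\le1$, which guarantees improvement for every $\alpha$ (Lemma 1).

**Critic.** Least-squares regression on the targets of RRRL (Eq. 29) applies, in expectation, the operator

$$[\mathcal B_tq](s,a)=\beta r(s,a)+\gamma\,\mathbb E_{s'\sim P(\cdot|s,a)}F\big(z_t(s',\cdot),q(s',\cdot)\big).\tag{3}$$

This is a monotone $\gamma$-contraction. In deterministic environments it is the $\alpha$-soft Bellman operator of RRRL. Let $q^{\pi_t}_\alpha$ be its fixed point and put $v_\alpha^{\pi_t}=F(z_t,q_\alpha^{\pi_t})$. The usual entropy-regularised value is $v_1^\pi$.

By Eq. (1), $v^\pi_\alpha$ is non-increasing in $\alpha$, and $v_\alpha^\pi\le v^*$ with equality for $\pi=\pi^*$. Thus every order has the same optimum, even in stochastic environments.

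We call a critic *admissible* if $q_0\le\mathcal B_0q_0$ and $q_{t+1}$ is obtained from $q_t$ by one or more applications of $\mathcal B_{t+1}$, possibly infinitely many. Put

$$v_t=F(z_t,q_t),\qquad G=\max\{\|q^*-q_0\|_\infty,\|v^*-v_0\|_\infty\}.$$

Two examples are:

- The *exact* critic $q_t=q_\alpha^{\pi_t}$.
- The *one-step* critic $q_0=0$, $q_{t+1}=\mathcal B_{t+1}q_t$, for which $G\le(\beta+\log A)/(1-\gamma)$.

### 2.3 CONVERGENCE OF SOFTMAX POLICY OPTIMISATION

Ito & Kashima (2024) relate Rényi variational inference to risk-sensitive control. They observe that the optimum is independent of the order under deterministic dynamics. Our question is how long a gradient actor takes to find that optimum.

For entropy-regularised softmax policy gradient, the known rates have constants that can be exponentially large (Mei et al., 2020; Labbi et al., 2026). Polynomial guarantees have been obtained by preconditioning (Cen et al., 2022), by a log-barrier (Agarwal et al., 2021), or by replacing both the softmax and the entropy (Labbi et al., 2026). Laroche & Tachet des Combes (2022) and Mei & Osband (2026) modify the update to recover suppressed actions faster. Eq. (2) keeps the softmax, the entropy-regularised optimum and plain gradient steps.

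The closest lower bound is due to Li et al. (2023). For unregularised policy gradient with three actions, they chain states so that each delay is the power $3/2$ of an earlier one. We take from them the ideas of compounding delays and of placing a safe alternative in front of a slowly improving state. Their exponent is the case $A=3$, $\alpha=1$ of our exponent $\alpha h$. A different construction is needed below $\alpha=1$, where a sufficiently good action is recovered quickly however unlikely it has become.

We also use the reduction from MDPs to per-state regret (Even-Dar et al., 2009) and the monotonicity argument for modified policy iteration (Puterman & Shin, 1978). Controlling averages of the $k$ largest coordinates is a standard technique for cup games, where it also produces harmonic numbers (see Dietz & Sleator, 1987).

## 3 THE HARMONIC THRESHOLD

We begin with the efficient orders.

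**Theorem 1** (Fast convergence). *Let $0<\alpha\le1/h$. Run $\alpha$-SAC on any finite MDP with an admissible critic and steps $\eta_t(s)\in[\underline\eta,1]$. For $T\ge2$ let $\mathcal E_T=\|v^*-v_\alpha^{\pi_T}\|_\infty$. Then $D_\alpha(\pi_T(\cdot|s)\|\pi^*(\cdot|s))\le\mathcal E_T$ at every state, and the following bounds hold.*

*(i) If the steps do not depend on $t$, then for a constant $C_A$ depending only on $A$,*

$$\mathcal E_T\le C_A\,\frac{(G+\log T)\log T}{\underline\eta\,(1-\gamma)\,T}.$$

*(ii) For arbitrary steps in this range, and an absolute constant $C$,*

$$\mathcal E_T\le C\,\frac{A^3\,\big(G+h\log(AT)\big)\,h\log(AT)}{\underline\eta\,(1-\gamma)\,T^{1-\alpha h}}.$$

*For the exact critic, $G\le2\log A/(1-\gamma)$.*

Apps. A.1–A.4 contain the proof. With an exact critic and unit steps, part (i) gives $\tilde O_A\big((1-\gamma)^{-2}T^{-1}\big)$, uniformly over rewards, temperatures and state spaces.

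No such uniform bound can have a better power of $T$. Take one state at which action 1 beats all the others by the same very large margin. The logit gap $u$ grows by at most $3Ae^{-u}$ per step, so the other actions retain probability $\Omega_A(1/T)$.

Above the threshold, the guarantee fails entirely.

**Theorem 2** (Exponential slowdown). *Let $\alpha>1/h$. There are $c,C>0$, depending only on $\alpha$ and $A$, such that the following holds for all sufficiently large $\beta$. There is a deterministic MDP with $A$ actions, at most $\beta^C$ states, discount $1-\beta^{-C}$ and a state $s_0$, on which $\alpha$-SAC with the exact critic satisfies*

$$\max\{v_\alpha^{\pi_t}(s_0),\,v_1^{\pi_t}(s_0)\}\le v^*(s_0)-c\beta\qquad\text{whenever}\qquad\sum_{u<t}\eta_u\le e^{c\beta}.$$

*The same MDP works for every schedule $\eta_t\in(0,1]$ that is shared by all states.*

Apps. A.5–A.8 contain the proof. Shared steps correspond to uniform replay, so the delay is not caused by poor coverage. In the original reward units the gap is the constant $c$. Together the theorems classify every order.

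**Corollary 3.** *Fix $A\ge3$ and $\alpha>0$, and use the exact critic with unit steps. Then $\alpha$-SAC finds an $\varepsilon$-optimal policy for the entropy-regularised problem in $\operatorname{poly}(|\mathcal S|,\beta,\frac1{1-\gamma},\frac1\varepsilon)$ iterations on all MDPs if and only if*

$$\alpha\le\Big(1+\frac12+\dots+\frac1{A-1}\Big)^{-1}.$$

Here is the informal reason. The update conserves the sum of the logits, and pushing one logit a distance $L$ below the largest takes about $e^L$ steps. Suppose the actions are pushed down one at a time. When action $k+1$ is pushed down, the remaining $k$ logits each rise by $L/(k+1)$. The first action to be suppressed therefore ends at depth

$$L\Big(1+\frac1{A-1}+\dots+\frac12\Big)=hL.$$

If that action now becomes moderately preferable, its gradient has order $\pi_a^\alpha=e^{-\alpha hL}$. When $\alpha h>1$, a delay of $e^L$ has been turned into a longer one, and the construction can be repeated.

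When $\alpha h\le1$, we show that the negative regret accumulated while suppressing an action pays for its recovery. This cancellation gives the rate $1/T$ all the way up to the critical order.

## 4 FROM THEORY TO ALGORITHMS

### 4.1 CHOOSING THE ORDER

The threshold depends only on the number of actions, and behaves like $1/\log A$.

| $A$ | 3 | 4 | 6 | 9 | 18 |
|---|---|---|---|---|---|
| $1/h$ | 0.667 | 0.545 | 0.438 | 0.368 | 0.291 |

The orders tested in RRRL lie above it, as does the order $\alpha=1$ of SAC-Discrete (Christodoulou, 2019). Our constant $C_A$ is very large. The choice $\alpha=1/(2h)$ avoids it through Theorem 1(ii), and also solves the unregularised problem.

**Corollary 4.** *Take $\alpha=1/(2h)$, $\beta=2\log A/(\varepsilon(1-\gamma))$, unit steps and the one-step critic. In any finite MDP, after $\operatorname{poly}(A,\frac1{1-\gamma},\frac1\varepsilon)$ iterations, the ordinary expected return of the policy is within $\varepsilon$ of optimal from every state.*

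### 4.2 CHANGING THE STATE WEIGHTS

Theorem 1(ii) allows the replay distribution to change arbitrarily, provided that every state keeps some weight. It also covers exact gradient ascent on $\sum_s\mu(s)v_\alpha^\pi(s)$ for $\mu$ of full support. Differentiating the fixed point of Eq. (3) shows that this gradient is $d(s)\nabla_zF$ at state $s$, where $d(s)\in[\mu(s),1/(1-\gamma)]$ is the discounted occupancy of $\nu$.

## 5 DISCUSSION

These are worst-case optimisation results. They assume tabular logits, expected backups, a fixed temperature and the update in Eq. (2). They do not cover neural policies or Adam, and so do not conflict with the Atari results of RRRL. They suggest testing orders much further from one than have been tried.

We have not analysed sampling error in the critic, or the cost of collecting data that covers all states. It would also be useful to know whether $C_A$ can be made polynomial at the critical order.

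## CONCLUSION

The Rényi order leaves the target of $\alpha$-SAC unchanged but decides whether it can be reached efficiently. With $A\ge3$ actions, convergence is $\tilde O(1/T)$ up to and including $\alpha=1/h$, and can take exponential time at every larger order.

## A Proofs of theoretical results

We omit the state and time when they are fixed. For a vector $e$ and a set $B$ of actions, write $e(B)=\sum_{b\in B}e_b$ and $\operatorname{osc}_Be=\max_Be-\min_Be$. Unmarked norms are Euclidean.

### A.1 PROPERTIES OF ONE ACTOR STEP

**Lemma 1.** *Let $\alpha>0$ and $\eta\in[0,1]$.*

*(a) $\sum_ag_a=0$, and $g_a=\eta c_ax_a$ with $c_a$ between $\pi_a$ and $\nu_a$.*

*(b) If $e-x$ is a constant vector, then $\|e-g\|^2\le\|e\|^2-\langle g,x\rangle$.*

*(c) $F(z+g,q)\ge F(z,q)$.*

*(d) With an admissible critic, $q_t$ and $v_t$ are non-decreasing. Moreover $q_t\le q^*$, $v_t\le v_\alpha^{\pi_t}$ and $q_{t+1}\ge\beta r+\gamma Pv_t$.*

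*Proof.* The sum in (a) vanishes by the definition of $F$. The rest of (a) is the mean value theorem, since $\phi'(x)=e^{\theta x}$. In particular $g_a$ lies between $0$ and $x_a$, which gives (b).

For (c), assume $\alpha\ne1$, as the remaining case follows by continuity. Put $X=\sum_a\pi_ae^{\alpha g_a+\theta x_a}$ and $Z=\sum_a\pi_ae^{g_a}$. The change in $F$ is $\theta^{-1}\log(X/Z^\alpha)$.

The function $u\mapsto\theta^{-1}(e^{\alpha u+\theta x}-\alpha e^u)$ has derivative $\alpha e^u\phi(x-u)$, so it increases as $u$ moves from $0$ towards $x$. Averaging under $\pi$ gives $(X-\alpha Z)/\theta\ge1$. Bernoulli's inequality gives $(\alpha Z+\theta-Z^\alpha)/\theta\ge0$. Adding these yields $(X-Z^\alpha)/\theta\ge0$, which proves (c).

For (d), suppose $q_t\le\mathcal B_tq_t$. By (c), $\mathcal B_tq_t\le\mathcal B_{t+1}q_t$. Hence the iterates of $\mathcal B_{t+1}$ from $q_t$ increase to its fixed point, and

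$$q_t\le\mathcal B_tq_t\le q_{t+1}\le\mathcal B_{t+1}q_{t+1}\le q_\alpha^{\pi_{t+1}}\le q^*.$$

Induction, (c) and the monotonicity of $F$ give all the claims. $\square$

### A.2 DECAY OF PROBABILITIES AND TRACKING OF THE CRITIC

In Apps. A.2–A.4 we have $\alpha\le1/h\le2/3$. Hence $1<1/\theta\le3$, $|g_a|\le3$ and $\phi\ge-3$. Set

$$\ell=\log A+h\big(\log(A(T+1))+10\big).$$

**Lemma 2.** *For $t\le T+1$ and every $a$, we have $|z_t(a)|\le\ell$ and $\pi_t(a)\ge e^{-\ell}$.*

*Proof.* Let $L=\log(A(T+1))$. Let $m_k\ge0$ be the maximum of $z_t(B)/k$ over $t\le T+1$ and $|B|=k$. The logits sum to zero, so $m_A=0$.

Fix $B$ of size $k<A$, and put $\lambda=m_{k+1}+L/(k+1)$. If $z_t(B)>k\lambda$, then some logit exceeds $\lambda$, while every $b\notin B$ has

$$z_t(b)\le(k+1)m_{k+1}-z_t(B)<\lambda-L.$$

The next step then raises $z_t(B)$ by at most $3\pi_t(B^c)\le3/(T+1)$. Any step raises it by at most $3$. Counting from the last time it was at most $k\lambda$, we get $z_t(B)\le k\lambda+6$. Thus

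$$m_k\le m_{k+1}+\frac L{k+1}+\frac6k.$$

It follows that

$$\operatorname{osc}z_t\le m_1+(A-1)m_{A-1}\le L\Big(\sum_{j=2}^A\frac1j+\frac{A-1}A\Big)+6h+6\le h(L+10).$$

Both claims follow. $\square$

Let $\chi(x)=x$ for $x\ge0$ and $\chi(x)=\phi(x)$ for $x<0$. Then $x\le\chi(x)\le\phi(x)$ and $\chi^2\le\chi\phi$. Define

$$J=\sum_a\pi_a\phi(x_a)\chi(x_a)\ge0.$$

**Lemma 3.** *At every state, $\sum_{t=0}^T\eta_tJ_t\le16A\ell(\ell+G)$.*

*Proof.* Put $y_t(a)=\max\{q_t(a)-v_t,-\ell-3\}$. Since $\nu_a\le1$, we have $x_a\le3\ell$, and so $|y_t(a)|\le3\ell$.

Up to a constant vector, $y_t-z_t$ has entries $\tilde x_a=\max\{x_a,-\ell-3-\log\pi_a\}$. The second argument is at most $-3$. Therefore $g_a$, $\chi(x_a)$ and $\tilde x_a$ have the same sign, and $|g_a|\le|\chi(x_a)|\le|\tilde x_a|$. Expanding the square gives

$$\|y_t-z_{t+1}\|^2\le\|y_t-z_t\|^2-\eta_tJ_t.$$

Replacing $y_t$ by $y_{t+1}$ on the left adds at most $8\ell\|y_{t+1}-y_t\|_1$. By Lemma 1(d), each coordinate of $y_t$ has total variation at most $2G$. Now sum over $t$ and use $\|y_0\|^2\le9A\ell^2$. $\square$

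**Lemma 4.** *The gap $D=\operatorname{lse}(q)-F(z,q)$ satisfies $D\le3(\min_a\pi_a)^{-\alpha}J$.*

*Proof.* Let $\psi(x)=e^x-1-\phi(x)$. Since $\psi'(x)=\phi'(x)(e^{\alpha x}-1)$,

$$\psi(x)\le\phi(x)(e^{\alpha x}-1)\le e^{\alpha\max\{x,0\}}\phi(x)\chi(x).$$

For $x<0$, the last step uses $1-e^{\alpha x}\le1-e^x\le|\phi(x)|$.

Now $e^D=\sum_a\pi_ae^{x_a}$, so $e^{x_a}\le e^D/\pi_a$ and

$$e^D-1=\sum_a\pi_a\psi(x_a)\le e^{\alpha D}(\min_a\pi_a)^{-\alpha}J.$$

Finally, $(e^D-1)e^{-\alpha D}\ge e^{\theta D}-1\ge D/3$. $\square$

### A.3 THE REGRET INEQUALITY

For a distribution $p$ of full support, define the one-step regret

$$N=\sum_ap_a(q_a-\log p_a)-F(z,q).$$

It can be negative, and $N\le D$ by Gibbs' inequality. The next lemma removes the factor $(\min_a\pi_a)^{-\alpha}$ of Lemma 4 after summing over time.

**Lemma 5.** *There is $R_0\ge1$, depending only on $A$, such that for every $p$, every sequence $q_t$ and all steps $\eta_t\in[0,1]$,*

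$$\sum_{t=0}^T\eta_tN_t\le2R_0\sum_{t=0}^T\eta_tJ_t.$$

*Proof.* **Constants.** Let $Q=4e^6$ and $\varepsilon=1/(30A^2Q^2)$. Choose $K\ge\max\{A,Q\}$, and then $\Lambda_0\ge A\log K$, so large that

$$\frac h\varepsilon\Big(\frac{AQ}K\Big)^{1/h}\le e^{-2},\qquad4Q^2Ke^{-\Lambda_0}\le\varepsilon,\qquad\frac{hQ}\varepsilon e^{-\Lambda_0/3}\le e^{-2-QK^{A+1}}.\tag{4}$$

Put $R_0=AQe^{h\Lambda_0}$ and $h_k=1+\sum_{j=k+1}^{A-1}1/j$, so that $h_1=h$ and $h_{A-1}=1$.

**The potential.** Fix an action $a$. Sort the other coordinates of $\pi$ and of $p$ separately in decreasing order, and call them $\pi_{[i]}$ and $p_{[i]}$ for $1\le i<A$. Put $\hat p_i=\max\{p_{[i]},p_a\}$ and $\hat p_A=p_a$. Define

$$R=\frac{p_a}{\pi_a},\qquad M_k=\prod_{i\le k}\Big(\frac{\pi_{[i]}}{\hat p_i}\Big)^{1/k},\qquad\Lambda=\max_{1\le k<A}\frac{\log(KM_kR)}{h_k},\qquad\Phi_a=\varepsilon e^{\max\{\Lambda,\Lambda_0\}}.$$

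At $z=0$ we have $M_kR\le1$, so $\Phi_a$ starts at its minimum value.

Let $\mathcal H_a=(\sqrt{p_a}-\sqrt{\pi_a})^2$ and $\mathcal H=\sum_a\mathcal H_a$. Write $N=\sum_aN_a$, where

$$N_a=p_a(x_a-\log R)+(p_a-\pi_a)-\pi_a\phi(x_a).$$

This is valid because each of the last two terms sums to zero over $a$. Primes denote quantities after one actor step. We will prove

$$\eta N_a+\Phi_a'-\Phi_a\le\eta\Big(\frac{\mathcal H}{2A}-\frac{\mathcal H_a}2+2R_0\pi_a\phi(x_a)\chi(x_a)\Big).\tag{5}$$

Summing over $a$ and $t$ then proves the lemma.

One step changes each probability by a factor of at most $e^6$. If $R'\ge2$, then $M_1'\ge\pi'_{[1]}\ge1/(2A)$. The term $k=1$ in $\Lambda'$ therefore gives the following bound, which also holds when $R'<2$:

$$\max\{R,1\}\le\frac{AQ}Ke^{h\max\{\Lambda',\Lambda_0\}}.\tag{6}$$

**Case 1: $\Lambda'\le\Lambda_0$.** Here $\Phi_a'\le\Phi_a$ and $R\le R_0$. Using $p_a\log R-p_a+\pi_a\ge\mathcal H_a$ and $x\le\chi\le\phi$,

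$$N_a\le-\mathcal H_a+(p_a-\pi_a)\chi(x_a)\le-\tfrac12\mathcal H_a+(p_a+\pi_a)\chi(x_a)^2.$$

This implies Eq. (5).

**Case 2: $\Lambda'>\Lambda_0$.** Let $k$ attain the maximum in $\Lambda'$, and write $M=M_k'$. Let $B$ consist of the $k$ most likely actions other than $a$ under $\pi'$. Equality at $k$ and comparison with $k+1$ give

$$\pi_a'=Kp_aMe^{-h_k\Lambda'},\qquad\pi'_{[k+1]}\le\hat p_{k+1}Me^{-\Lambda'}\quad(\text{if }k\le A-2).\tag{7}$$

Sorting both vectors cannot increase their Hellinger distance. Together with the factor $e^6$, this gives two tests:

- If $\pi'_{[i]}\ge Q\hat p_i$, then $\pi'_{[i]}\le Q\mathcal H$.
- If $\pi'_{[i]}\le p_{[i]}/Q$, then $p_{[i]}\le4\mathcal H$. The same holds with $a$ in place of $[i]$.

If $M\ge Q$, some $i\le k$ has $\pi'_{[i]}\ge M\hat p_i$, and the first test gives $\hat p_{k+1}M\le Q\mathcal H$. If $M<Q$, Eqs. (4) and (7) and the second test give $\hat p_{k+1}\le4\mathcal H$. In both cases,

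$$\hat p_{k+1}M\le4Q\mathcal H,\qquad\text{and hence}\qquad\pi_a\le4Q^2Ke^{-\Lambda_0}\mathcal H\le\varepsilon\mathcal H.\tag{8}$$

*The mass outside $B$.* Let $\sigma=1$ if $k=A-1$ and $1/K<M<K^A$, and let $\sigma=0$ otherwise. We claim that

$$e^{\Lambda'}\pi'(B^c)\le4AQ\mathcal H+\sigma K^{A+1}p_a.\tag{9}$$

For $k\le A-2$ this follows from Eqs. (7) and (8), because $(h_k-1)\Lambda_0\ge\log K$. For $k=A-1$ the left side equals $Kp_aM$, and there are three possibilities:

- If $\sigma=1$, the claim is immediate.
- If $M\le1/K$, then $Kp_aM\le p_a\le4\mathcal H$.
- If $M\ge K^A$, note that $\pi'_{[1]}/\hat p_1\le A$. Some other ratio $\pi'_{[i]}/\hat p_i$ is then at least $(M^{A-1}/A)^{1/(A-2)}\ge KM$. The first test gives $Kp_aM\le Q\mathcal H$.

*The change in potential.* Up to a constant, $\log(M_kR)$ is the maximum of $z(\tilde B)/k-z_a$ over sets $\tilde B\not\ni a$ of size $k$. After the step, $B$ attains this maximum. Therefore

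$$\Lambda'-\Lambda\le\frac{g(B)/k-g_a}{h_k}\le\frac\eta\theta\Big(2\pi(B^c)-\frac{\nu_a}h\Big).$$

Put $w=\varepsilon e^{\Lambda'}/h$. By convexity of the exponential and Eq. (9),

$$\Phi'_a-\Phi_a\le\varepsilon e^{\Lambda'}(\Lambda'-\Lambda)\le\frac\eta\theta\big(4\varepsilon AQ^2\mathcal H+\sigma QK^{A+1}p_a-w\nu_a\big).\tag{10}$$

*The regret.* Since $\log u\le u$,

$$\theta p_a(x_a-\log R)=p_a\log\frac{\nu_aR^\alpha}{p_a}\le w\nu_a+p_a\log\frac{R^\alpha}w.$$

The assumption $\alpha\le1/h$ enters here, through $R^\alpha\le\max\{R,1\}^{1/h}$. Eqs. (4) and (6) give $R^\alpha/w\le e^{-2}$. If $\sigma=1$, then $R'=e^{\Lambda'}/(KM)\le e^{\Lambda'}$, so $R^\alpha\le Qe^{2\Lambda'/3}$ and the last part of Eq. (4) applies. In all cases,

$$\log(R^\alpha/w)\le-2-\sigma QK^{A+1}.$$

Combining this with Eq. (10),

$$\eta p_a(x_a-\log R)+\Phi_a'-\Phi_a\le\eta\,(12\varepsilon AQ^2\mathcal H-2p_a).$$

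The other terms of $N_a$ total at most $p_a+2\pi_a$. Also $\mathcal H_a\le p_a+\pi_a$, and $\pi_a\le\varepsilon\mathcal H$ by Eq. (8). So the left side of Eq. (5) is at most

$$\eta\,(15\varepsilon AQ^2\mathcal H-\mathcal H_a)=\eta\Big(\frac{\mathcal H}{2A}-\mathcal H_a\Big).\qquad\square$$

### A.4 PROOF OF THE FAST CONVERGENCE THEOREM AND THE COROLLARIES

At each state take $p=\pi^*(\cdot|s)$. Let $\delta_t=v^*-v_t$, which is non-negative and non-increasing. Let $P^*$ be the state transition matrix of $\pi^*$. Since $v^*=\langle p,q^*-\log p\rangle$,

$$\delta_t=N_t+\langle p,q^*-q_t\rangle.$$

Thus $\delta_0\le N_0+G$, and Lemma 1(d) gives $\delta_t\le N_t+\gamma P^*\delta_{t-1}$ for $t\ge1$. Summing over $t$ and maximising over states,

$$(T+1)\,\mathcal E_T\le\max_s\sum_{t=0}^T\delta_t(s)\le\frac{G+\max_s\sum_{t=0}^TN_t(s)}{1-\gamma}.$$

For (i), Lemmas 3 and 5 give $\sum_tN_t\le32R_0A\ell(\ell+G)/\underline\eta$. For (ii), Lemmas 2–4 give $\sum_tN_t\le48e^{\alpha\ell}A\ell(\ell+G)/\underline\eta$, where $e^{\alpha\ell}\le e^{10}A^2(T+1)^{\alpha h}$.

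The policy bound follows from $v^*-v_\alpha^{\pi_T}\ge\operatorname{lse}(q^*)-F(z_T,q^*)$ and Eq. (1).

For the exact critic, $\delta_0=N_0+\gamma P^*\delta_0$ and $q^*-q_0=\gamma P\delta_0$. The initial policy is uniform, so $N_0\le D_0\le\frac\alpha\theta\log A\le2\log A$. This bounds $G$ and proves Theorem 1. $\square$

For the corollaries we use Pinsker's inequality for Rényi divergences: $\frac\alpha2\|\pi-\pi^*\|_1^2\le D_\alpha(\pi\|\pi^*)$ for $0<\alpha\le1$ (van Erven & Harremoës, 2014, Theorem 31). By Theorem 1, the distance $d=\max_s\|\pi_T-\pi^*\|_1$ falls below any inverse polynomial in polynomial time.

*Corollary 3.* We have $v^*-v_1^\pi\le\max_sD_1(\pi\|\pi^*)/(1-\gamma)$. Let $V=1/\min\pi^*$, so that $\log V\le(\beta+\log A)/(1-\gamma)$. The inequality $u\log u\le(1+\log V)|u-1|$ for $0<u\le V$ gives $D_1(\pi_T\|\pi^*)\le(1+\log V)d$. This proves sufficiency. Necessity is Theorem 2.

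*Corollary 4.* In reward units the entropy bonus is at most $\log A/(\beta(1-\gamma))=\varepsilon/2$, so $\pi^*$ is $\varepsilon/2$-optimal for the ordinary return. The returns of $\pi_T$ and $\pi^*$ differ by at most $d/(1-\gamma)^2$. Now apply Theorem 1(ii) with $\alpha h=1/2$. $\square$

### A.5 BLOCKS AND SWITCHES

We turn to Theorem 2, and auxiliary symbols are defined afresh. The critic is exact, and $\tau(t)=\sum_{u<t}\eta_u$ is called the *clock*. We may assume $\tau(t)\to\infty$, because later steps do not affect earlier iterates.

Given a deterministic transition graph and a policy $p$ of full support, set $\beta r=\log p$. Then $v^*=0$ and $\pi^*=p$ for every $\gamma$. We will choose $\beta$ so that $r\in[-1,0]$. Adding $1$ to all rewards then changes neither the iterates $z_t$ nor any value gap.

A *block* $X$ is an acyclic graph of this kind with an entry and an exit, in which all paths from entry to exit have equal length. Its size $|X|$ is its number of states, excluding the exit. Make the exit absorbing, with uniform $p$. The *deficit* $\delta_X(t)$ is $-v_t$ at the entry. It is non-negative and non-increasing by Lemma 1.

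Attaching the exit to another state shifts all action-values at any given state of $X$ by the same amount. So the logits in a block evolve identically wherever the block is placed.

A *node with target $y\in\mathbb R^A$* is a new state with $p=\operatorname{softmax}(y)$, from which each action passes through a prescribed list of blocks in series. We equalise path lengths using one chain of padding states. Each padding state has uniform $p$ and a single successor, and contributes no deficit. The result is a block whose size is at most one plus twice the total size of the lists. Up to a common constant, its action-values are

$$q_t(a)=y_a-\sum_{X\text{ in list }a}\omega_X\delta_X(t),\qquad\text{and its deficit is}\qquad\operatorname{lse}(y)-F(z_t,q_t).\tag{11}$$

Here $\omega_X$ is the discount accumulated before that copy of $X$.

Until App. A.8, assume $1/h<\alpha\le1$. Then

$$F(0,q)\ge\log A+\tfrac1A\textstyle\sum_aq_a.\tag{12}$$

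A small constant $\epsilon\in(0,1)$ is fixed in App. A.6. All claims below hold for every schedule, and for every $\gamma$ such that $\gamma^{|X|}\ge1-\epsilon/4$ for the blocks involved. The blocks themselves depend on neither.

A *switch of height $u$* is a block $Y$ with $\delta_Y(0)\le(1+\epsilon)u$. Its start and finish times are

$$t^-(Y)=\min\{t:\delta_Y(t)<u\},\qquad t^+(Y)=\min\{t:\delta_Y(t)<\epsilon u\}.$$

**Lemma 6.** *Let $\delta_X(0)\le\bar\delta$, $\vartheta>0$ and $u\ge8\log(3A)/\epsilon$. There is a switch $Y$ of height $u$ that does not start while $\delta_X(t)\ge\vartheta$. Its size is at most $C(|X|+1)$, and its new targets have oscillation at most $2u+C$. The constant $C$ depends only on $\epsilon$ and on upper bounds for $u/\vartheta$ and $\bar\delta/u$.*

*Proof.* Let $j_0=\lceil2u/\vartheta\rceil$, and choose the least $m\ge1$ with $3^{-m}j_0\bar\delta\le\epsilon u/4$. Put $u'=(1+\epsilon/2)u$ and $u_j=u'+m-j$.

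Let $X_j$, for $1\le j\le m$, be a node with target $(0,\dots,0,u_j)$. In $X_1$, action $A$ passes through $j_0$ copies of $X$. In $X_j$ for $j>1$, it passes through $X_{j-1}$. All other lists are empty. Set $Y=X_m$, $d_0=j_0\delta_X$ and $d_j=\delta_{X_j}$.

Eqs. (11) and (12) give $d_j(0)\le(1-1/A)u_j+d_{j-1}(0)/A$. Therefore

$$d_m(0)\le u'+1+\epsilon u/4\le(1+\epsilon)u.$$

In the other direction, $F\le\operatorname{lse}$ gives $e^{-d_j}\le Ae^{-u_j}+e^{-\omega_jd_{j-1}}$. The weights $\omega_j\le1$ have product at least $\omega:=1-\epsilon/4$. If $\delta_X(t)\ge\vartheta$, then $d_0\ge u'$. Iterating, and using the subadditivity of powers at most one,

$$e^{-d_m}\le A\sum_je^{-\omega u_j}+e^{-\omega u'}\le3Ae^{-(1+\epsilon/8)u}\le e^{-u}.$$

The bounds on size and targets follow from the construction. $\square$

**Lemma 7.** *The following hold uniformly in $\gamma$ and the schedule.*

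*(a) For each block $X$ and $\vartheta>0$, there is $S$ such that $\tau(t)\ge S$ implies $\delta_X(t)<\vartheta$.*

*(b) Let $X_0$ be the node with target $(0,\dots,0,1)$ and empty lists. For each $S$, there is $\vartheta>0$ such that $\tau(t)\le S$ implies $\delta_{X_0}(t)\ge\vartheta$.*

*Proof.* (a) At each state, $q_t$ is monotone, and is bounded in terms of $X$ alone by Eq. (12). Apply Lemma 1(b) to $q_t-z_t$. It shows first that $z_t$ is bounded, and then that $\sum_t\langle g_t,x_t\rangle$ is bounded.

In particular the probabilities are bounded below. So for any $\iota>0$, only a bounded amount of clock time is spent with some $|x_t(s,a)|>\iota$. At any other time, $\operatorname{lse}(q)-F=\log\sum_a\pi_ae^{x_a}\le\iota$ at all states, which gives $\delta_X(t)\le|X|\iota$. Monotonicity of the deficit finishes the argument.

(b) The first $A-1$ logits remain equal. Let $d_t=1-z_t(A)+z_t(1)=x_t(A)-x_t(1)$. While $d_t\in[0,1]$, all entries of $\pi$ and $\nu$ are below $3/4$. Lemma 1(a) then gives

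$$d_t\ge d_{t+1}\ge(1-\tfrac34\eta_t)d_t\ge e^{-2\eta_t}d_t.$$

Thus $d_t\in[e^{-2S},1]$. On this interval the deficit is a positive continuous function of $d_t$. $\square$

By (a), all start and finish times are finite.

### A.6 LENGTHENING A DELAY

Choose constants in the following order:

1. $\kappa\in(0,1/(12A)]$ such that $\varrho:=(\alpha h-23\kappa)/(1+5\kappa)>1$. This uses $\alpha>1/h$.
2. A multiple $n$ of $A!$ with $n\ge7A^3/\kappa^2$. Put $\bar n=\sum_{k=1}^{A-1}n/(k+1)\le An$.
3. $\epsilon>0$ with $8\epsilon(\bar nA^2+(h+1)n)\le1$.

The scale $L$ is always sufficiently large in terms of these constants. Put

$$E=\kappa L,\qquad w=L/n,\qquad U=hL+E.$$

A *relay of scale $L$* is a list $Y_1,\dots,Y_{\bar n}$ of switches of height $w$ such that, with $t_i^\pm=t^\pm(Y_i)$ and $t_0^+=0$,

$$\tau(t_i^-)\ge\tau(t_{i-1}^+)+e^{L+5E}\qquad(1\le i\le\bar n).\tag{13}$$

**Lemma 8.** *Given such a relay, let $Z$ be a switch of height $U$ with $t^-(Z)\ge t^+_{\bar n}$. There is a node $W$, built from $Z$ and at most $A^2$ copies of each $Y_i$, such that*

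$$\delta_W(t)\ge E/2\qquad\text{whenever}\qquad\tau(t)\le\tau(t^-(Z))+e^{\alpha hL-23E}.$$

*Its initial deficit and the oscillation of its target are $O(L)$.*

*Proof.* **The intended path.** Let $b_k=(1,\dots,1,-k,0,\dots,0)$, with $k$ ones. Starting from $0$, run through the phases $k=A-1,\dots,1$. In phase $k$, make $n/(k+1)$ increments of $wb_k$. Let $k(i)$ be the phase of increment $i$, and let $\bar y$ be the endpoint.

In phase $k$, call the actions $I=\{1,\dots,k+1\}$ *active*. Throughout this phase:

- Every active coordinate is within $L$ of the largest coordinate.
- Every inactive coordinate is at least $L/A$ below every active one.

At the end, $\bar y_1$ is the largest coordinate, and

$$\bar y_1-\bar y_A=L\Big(\sum_{j=2}^A\frac1j+\frac{A-1}A\Big)=hL.$$

**The node.** Let $\mathbf 1_A$ be the indicator of action $A$. Give $W$ the target $\bar y+U\mathbf 1_A$. For each $i$, let action $a$ pass through $b_{k(i)}(a)+k(i)$ copies of $Y_i$. Action $A$ also passes through $Z$. The two $O(L)$ bounds follow from Eqs. (11) and (12).

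Put $\lambda_i(t)=\max\{1-\delta_{Y_i}(t)/w,0\}$ for $t<t_i^+$, and $\lambda_i(t)=1$ afterwards. By Eq. (13), $y_t=w\sum_i\lambda_i(t)b_{k(i)}$ moves monotonically along the intended path. Up to a constant vector,

$$q_t=y_t+\xi_t+\max\{U-\delta_Z(t),0\}\,\mathbf 1_A,\qquad\|\xi_0\|_1+\sum_t\|\xi_{t+1}-\xi_t\|_1\le w.\tag{14}$$

To see the bound, note that a copy of a switch contributes to $\xi$ through its excess deficit before starting, its residual deficit after finishing, and discounting. The initial value plus the total variation of these contributions is at most $8\epsilon$ times its height. The total is at most $8\epsilon(\bar nA^2w+U)\le w$.

**The logits follow the path.** For now, delete the $Z$ term from Eq. (14). This does not change $z_t$ for $t\le t^-(Z)$. Let $e_t$ be $y_t+\xi_t-z_t$, centred to have sum zero. Then $e_t-x_t$ is a constant vector, and

$$e_{t+1}=e_t-g_t+d_t+\zeta_t,$$

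where $d_t=y_{t+1}-y_t$ and $\zeta_t$ is the centred increment of $\xi_t$.

We prove by induction that $\|e_t\|\le E$. Initially $\|e_0\|\le w$. Assume the bound at all times $u\le t$. Then $\|z_u-y_u\|_\infty\le2E$. Also $|x_u(a)|\le2E$, since zero lies between the extreme entries of $x_u$.

Consider times $u\le t$ in $[t_{i-1}^+,t_i^+)$, and let $I$ be the active set of increment $i$. For $a\in I$ and $b\notin I$,

$$\pi_u(a)\ge e^{-L-4E}/A,\qquad\pi_u(b)/\pi_u(a)\le e^{-L/A+4E}.\tag{15}$$

*Step 1: an actor step does not spread the active errors.* We claim

$$\operatorname{osc}_I(e_u-g_u)\le\max\{\operatorname{osc}_Ie_u,1\}.\tag{16}$$

Each $x_u(a)-g_u(a)$ lies between $0$ and $x_u(a)$. This proves the claim unless all active $x_u(a)$ have the same strict sign. In that case, $\sum_a\pi_a\phi(x_a)=0$ and Eq. (15) give

$$|\phi(x_u(a))|\le Ae^{-L/A+6E}<\tfrac12\qquad(a\in I).$$

Since $|\phi(x)|\ge1/2$ for $|x|\ge1$, all active $|x_u(a)|$ are below $1$. The claim follows again.

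*Step 2: the active errors nearly agree before each increment.* Suppose $t\ge t_i^--1$. Then some $u\in[t_{i-1}^+,t_i^--1]$ has $|x_u(a)|\le1$ for all $a\in I$.

Otherwise, Eq. (15) gives $\langle g_u,x_u\rangle\ge\eta_ue^{-L-4E}/(2A)$ throughout this interval. We have $d_u=0$ on it, except possibly at its last point. Summing Lemma 1(b) and using Eq. (13) would give

$$\frac{(e^{L+5E}-1)\,e^{-L-4E}}{2A}\le(E+w)^2,$$

which is false for large $L$.

*Step 3: the increments are almost orthogonal to the error.* By Steps 1 and 2, whenever $d_u\ne0$,

$$\operatorname{osc}_I(e_u-g_u)\le2+Aw+w\le2Aw.$$

The vector $d_u$ is supported on $I$ and sums to zero. Hence, over the steps $u\le t$ belonging to one increment,

$$\sum_u|\langle e_u-g_u,d_u\rangle|\le2A^2w^2,\qquad\sum_u\|d_u\|^2\le A^2w^2.$$

By Lemma 1(b),

$$\|e_{u+1}\|^2\le\|e_u\|^2+2\langle e_u-g_u,d_u\rangle+2\|d_u\|^2+2E\|\zeta_u\|+2\|\zeta_u\|^2.$$

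Summing gives $\|e_{t+1}\|^2\le6\bar nA^2w^2+2Ew+3w^2$, which is at most $E^2$ by the choice of $n$. This completes the induction.

**Recovery is slow.** Restore the $Z$ term, and let $t_0=t^-(Z)$. We have $y_t=\bar y$ for $t\ge t_0$, and $\|z_{t_0}-\bar y\|_\infty\le2E$. Keep the definition of $e_t$, and take $I=\{1,\dots,A-1\}$. On $I$, the vector $e_t-x_t$ is still constant.

If the $x_t(a)$ with $a\in I$ all have one sign, then so do the $g_t(a)$, which sum to $-g_t(A)$. Otherwise the first argument of Step 1 applies. In both cases,

$$\operatorname{osc}_I(e_t-g_t)\le\operatorname{osc}_Ie_t+|g_t(A)|.$$

Suppose that $\sum_{t_0\le u<t}|g_u(A)|\le1$. Then $\operatorname{osc}_I(z_t-\bar y)\le2E+2w+1\le3E$ and $|z_t(A)-\bar y_A|\le3E$. Both vectors sum to zero, so $\|z_t-\bar y\|_\infty\le5E$. Consequently

$$\pi_t(A)\le e^{-hL+10E},\qquad|x_t(A)|\le10E+w+U\le hL+12E.\tag{17}$$

Using $|\phi(x)|\le|x|e^{\theta|x|}$, we obtain $|g_t(A)|\le\eta_te^{-\alpha hL+23E}$. By induction, Eq. (17) holds for all $t\ge t_0$ with $\tau(t)-\tau(t_0)\le e^{\alpha hL-23E}$.

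The optimal policy $p$ at $W$ has $p_b\le e^{-E}$ for $b\ne A$. At these times, therefore,

$$\sum_a\pi_t(a)^{1/h}p_a^{1-1/h}\le e^{-L+10E}+(A-1)e^{-(1-1/h)E}\le Ae^{-(1-1/h)E}.$$

By Eqs. (1) and (11),

$$\delta_W(t)\ge D_\alpha(\pi_t\|p)\ge D_{1/h}(\pi_t\|p)\ge E-3\log A\ge E/2.$$

Monotonicity extends this bound to $t<t_0$. $\square$

### A.7 PROOF OF THE SLOWDOWN THEOREM FOR $\alpha\le1$

**A first relay.** Fix a sufficiently large constant $L_0$. We build a relay of this scale one switch at a time. Lemma 7(a) gives a uniform bound $S$ on the clock time at which the previous switch finishes, with $S=0$ for the first switch. Lemma 7(b) gives $\vartheta>0$ such that $\delta_{X_0}\ge\vartheta$ until clock time $S+e^{(1+5\kappa)L_0}$. Lemma 6, applied to $X_0$ and $\vartheta$, supplies the next switch. This relay has constant size and constant targets.

**From scale $L$ to scale $\varrho L$.** Put $Y_0'=Y_{\bar n}$. For $j=1,\dots,\bar n$, construct three blocks in turn:

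1. By Lemma 6, a switch $Z_j$ of height $U$ that does not start before $Y'_{j-1}$ finishes.
2. By Lemma 8, a node $W_j$ built from the old relay and $Z_j$.
3. By Lemma 6, a switch $Y_j'$ of height $\varrho L/n$ that does not start while $\delta_{W_j}\ge E/2$.

Inductively, $t^-(Z_j)\ge t^+(Y'_{j-1})\ge t^+_{\bar n}$, so Lemma 8 applies. It gives

$$\tau(t^-(Y_j'))\ge\tau(t^+(Y'_{j-1}))+e^{(\alpha h-23\kappa)L}.$$

The exponent equals $(1+5\kappa)\varrho L$. Thus $Y_1',\dots,Y'_{\bar n}$ is a relay of scale $\varrho L$.

In each use of Lemma 6, the ratios $u/\vartheta$ and $\bar\delta/u$ are bounded independently of $L$. So the size grows by at most a constant factor, and the new targets have oscillation $O(L)$.

**The hard MDP.** For every $L=\varrho^jL_0$, we now have a relay of size at most $L^{C_1}$ with $|\log p|\le C_1L$ everywhere, for a constant $C_1$. Given a large $\beta$, take the largest such $L$ with $C_1L\le\beta$. Take $\gamma=1-\beta^{-C}$, with $C$ large enough to meet the discount condition of App. A.5.

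The MDP is the first switch of this relay, and $s_0$ is its entry. By Eq. (13), its deficit is at least $L/n$ whenever $\tau(t)\le e^L$. Since $L>\beta/(\varrho C_1)$ and $v_1^\pi\le v_\alpha^\pi$, the theorem follows. $\square$

### A.8 PROOF OF THE SLOWDOWN THEOREM FOR $\alpha>1$

Put $b=\alpha-1$ and $M=\beta/2$, and take $\gamma\ge1/2$. Now $g=\frac\eta b(\pi-\nu)$, so every logit gap is at most $2\tau(t)/b$.

Let $X$ be the node with target $(0,\dots,0,-M)$ and empty lists. Let $W$ have target $(0,\dots,0,M/4)$, with action $A$ passing through $X$. Its entry is $s_0$. At $W$, the first $A-1$ logits remain equal, and we write $u_t=z_t(A)-z_t(1)$.

Keeping only the term for action $A$ in the divergence at $X$ gives

$$\delta_X(t)\ge M-\frac\alpha b\Big(\log A+\frac{2\tau(t)}b\Big).$$

For a small constant $c_1>0$ and large $M$, this is at least $3M/4$ while $\tau(t)\le c_1M$. At $W$ we then have $q_t(A)-q_t(1)\le-M/8$. After decreasing $c_1$ if necessary,

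$$\nu_t(A)/\nu_t(1)\ge e^{\alpha u_t+bM/8}\ge3A.$$

Thus $\nu_t(A)\ge3/4$. While $u_t\le0$ we also have $\pi_t(A)\le1/3$, so $u_t$ falls by at least $\eta_t/(3b)$ at each step. When the clock first reaches $c_1M$, we have $u_t\le-c_2M$, where $c_2=c_1/(3b)$.

Each later step raises $u_t$ by at most $2\eta_te^{u_t}/b$. Hence $u_t\le-c_2M+1$ for a further clock time of $\frac b2e^{c_2M-1}$.

During both periods $\pi_t(A)\le1/3$, whereas $p_a\le e^{-M/4}$ for all $a\ne A$. Therefore

$$v^*(s_0)-v_1^{\pi_t}(s_0)\ge D_1(\pi_t\|p)\ge M/6-\log A.$$

Since $v_\alpha^\pi\le v_1^\pi$ for $\alpha>1$, this completes the proof of Theorem 2. $\square$
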